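# How Many Points Must Be Deleted? Optimal Additive Error for a Problem of Searching for a Subset

Claude

*Autonomous unpublished manuscript*

**Outline**

Introduction (subject, goal, motivation)

1. Problem formulation, known and new results
2. Problem complexity
3. Approximation algorithms

Conclusion, open problems

## Introduction

**Subject.** Ageev, Kel'manov, Pyatkin, Khamidullin and Shenmaier (2017) model data cleaning as follows: keep as many of $N$ given points as possible while reducing their quadratic scatter to a prescribed fraction of its initial value.

**Goal.** We ask how accurately the number of *deleted* points can be minimized in polynomial time. If $k_*$ deletions are necessary, we show that $k_*+\lceil\varepsilon k_*^2/N\rceil$ deletions can be achieved for every fixed $\varepsilon>0$. So for $k_*=O(\sqrt N)$ the problem can be solved to within one point. Under the randomized Gap Exponential Time Hypothesis (Gap-ETH), neither the order $k_*^2/N$ nor the threshold $\sqrt N$ can be improved in general.

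**Motivation.** The known guarantees count the retained points. They allow an algorithm to discard a constant fraction of the data even when a few deletions would do. Yet data with few outliers are the usual case in cleaning.

## 1. Problem formulation, known and new results

For a finite nonempty $\mathcal Z\subset\mathbb R^q$ with centroid $\overline y(\mathcal Z)$, write
$$f(x,\mathcal Z)=\sum_{y\in\mathcal Z}\|y-x\|^2,\qquad F(\mathcal Z)=f(\overline y(\mathcal Z),\mathcal Z).$$
Points may coincide and are counted with multiplicity.

**Problem 1.** *Given* $\mathcal Y=\{y_1,\dots,y_N\}\subset\mathbb R^q$ and $\alpha\in(0,1)$. *Find* a largest $\mathcal C\subset\mathcal Y$ with $F(\mathcal C)\le A$, where $A=\alpha F(\mathcal Y)$.

Subsets with $F(\mathcal C)\le A$ are called *admissible*. Let $\mathcal C^*$ be optimal, $M_*=|\mathcal C^*|$ and $k_*=N-M_*$. We assume $F(\mathcal Y)>0$, so that $k_*\ge1$. The *error* of an admissible $\mathcal C$ is $M_*-|\mathcal C|$, the number of superfluous deletions.

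**Problem 2 ($M$-Variance).** *Given* $\mathcal Y$ and $M$. *Find* an $M$-element subset minimizing $F$.

### Known results

1. Problem 1 is strongly NP-hard, and error at most $M_*/2$ is achievable in $O(N^2(q+\log N))$ time (Ageev et al., 2017).
2. Problem 1 has a PTAS, that is, error at most $\varepsilon M_*$ is achievable for each fixed $\varepsilon$ (Khandeev, 2020). This is the best earlier guarantee known to us.
3. Problem 2 is strongly NP-hard (Kel'manov and Pyatkin, 2011) and has a PTAS (Shenmaier, 2012). Its semidefinite relaxation is exact under separation conditions (Sudoso and Aloise, 2026).
4. Algorithms for clustering with outliers, such as those of Friggstad et al. (2017) and Im et al. (2020), approximate the cost. Their output need not be admissible.

### New results

1. For $\varepsilon\in(0,1]$, a deterministic algorithm with running time $qN^{O(1/\varepsilon)}$ has error at most
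$$\left\lceil \varepsilon M_*k_*^2/N^2\right\rceil\le\left\lceil\varepsilon k_*^2/N\right\rceil$$
(Theorem 2). For $k_*=O(\sqrt N)$, this lowers the known error from about $\varepsilon N$ to $1$. It also gives a PTAS for the number of deleted points.
2. Under randomized Gap-ETH, error $o(\kappa^2/N)$ is impossible in polynomial time on the instances with $k_*\le\kappa(N)$. Here $\kappa$ is any efficiently computable function with $N^\delta\le\kappa(N)\le N^{1-\delta}$ for a fixed $\delta>0$ (Theorem 1).
3. On the instances with $k_*\le N/2$, a randomized algorithm has error at most $\lceil\varepsilon N/\log_2N\rceil$ in time $qN^{O(1/\varepsilon)}$. Under the same hypothesis, the order of this exponent is optimal (Statement 3, Theorem 1).
4. If $k_*\le N/28$, repeatedly deleting the point farthest from the centroid has error at most $\lceil 2k_*(k_*+1)/(N-24k_*)\rceil$. The leading constant $2$ is sharp for this algorithm (Theorem 3 and the example after it).

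We use the monotonicity of $F$ under inclusion and the standard identity
$$f(x,\mathcal Z)=F(\mathcal Z)+|\mathcal Z|\,\|x-\overline y(\mathcal Z)\|^2.\tag{1}$$
If $\overline y(\mathcal Y)=0$, then by (1) deleting $\mathcal K\subsetneq\mathcal Y$ lowers $F$ by
$$G(\mathcal K)=\sum_{y\in\mathcal K}\|y\|^2+\frac{1}{N-|\mathcal K|}\Big\|\sum_{y\in\mathcal K}y\Big\|^2.\tag{2}$$
The first term is maximized by sorting. For $k$ points of unit length, the second is at most $k^2/(N-k)$. This is the source of the order $k^2/N$.

## 2. Problem complexity

We use the hypothesis of Dinur (2016) and of Manurangsi and Raghavendra (2017). The bound on occurrences in the form below is obtained by the linear-size reduction of Papadimitriou and Yannakakis (1991).

**Gap-ETH (randomized).** There are positive rational constants $c_0,\delta_0$ and an integer $D$ with the following property. Consider 3-CNF formulas with $\nu$ variables, each occurring between $1$ and $D$ times. Call a formula *far* if every assignment violates at least a $\delta_0$ fraction of its clauses. No bounded-error randomized algorithm distinguishes satisfiable formulas from far ones in time $O(2^{c_0\nu})$.

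The reduction passes from a formula to a quadratic form, then to vectors of equal length, and then to Problem 1. The first step is a routine gadget; compare Briët, Regev and Saket (2015). Put $c=\delta_0/(12D)$.

**Statement 1.** *From a formula one can compute in polynomial time an integer $L=O(\nu)$ and a $\{0,\pm1\}$-matrix $B$ with $n=\Theta(\nu)$ columns such that:*

- *$\|Bx\|^2\le L\|x\|^2$ for all $x\in\mathbb R^n$;*
- *if the formula is satisfiable, then $\|Bx\|^2=Ln$ for some $x\in\{\pm1\}^n$;*
- *if it is far, then $\|Bx\|^2\le(1-c)Ln$ for all $x\in\{\pm1\}^n$.*

**Proof.** Let there be $\ell$ clauses, each with three literals, so $\nu/3\le\ell\le D\nu$. The coordinates of $x$ are the $\nu$ variables, two slack coordinates $s_T,s'_T$ for each clause $T$, and $z_1,\dots,z_\nu$. Thus $n=2\nu+2\ell\le8\ell$. Regard a literal as plus or minus its variable, and let $\lambda_T$ be the sum of the literals of $T$. Put
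$$Q(x)=\sum_{i=1}^{\nu}\sum_T(\lambda_T+s_T+s'_T-z_i)^2 .$$

For a satisfying assignment, with true equal to $1$ and all $z_i=1$, we have $\lambda_T-1\in\{-2,0,2\}$. Suitable slack signs then give $Q=0$.

For a far formula, take any sign vector and any $i$, and interpret the value $z_i$ as true. At least $\delta_0\ell$ clauses have $\lambda_T=-3z_i$, and each contributes at least $4$. Hence $Q\ge4\delta_0\ell\nu\ge cLn$, where $L=6D\nu$.

The matrix $H$ of $Q$ is integral, and its absolute row sums are at most $L$. Therefore
$$L\|x\|^2-Q(x)=\sum_{i<j}|H_{ij}|\big(x_i-\operatorname{sgn}(H_{ij})x_j\big)^2+\sum_i\Big(L-\sum_j|H_{ij}|\Big)x_i^2$$
is a sum of squares with nonnegative integer coefficients. Repeating rows, we write it as $\|Bx\|^2$. ∎

A *system* consists of integer vectors $w_1,\dots,w_R$ of a common length $r>0$, an integer $1\le s\le R/2$, and rationals $0<\Delta\le\sigma\le1$. Its *value* is
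$$V=\max_{S\subset\{1,\dots,R\},\ |S|=s}\ \frac1{r^2}\Big\|\frac1s\sum_{j\in S}w_j\Big\|^2 .$$
The system *encodes* a formula if $V\ge\sigma$ when the formula is satisfiable and $V\le\sigma-\Delta$ when it is far.

To *pad* integer vectors to a common integer squared length, append to each the required number of ones, in coordinates where all the other vectors vanish.

**Lemma 1.** *An encoding system with $R=2n$, $s=n$ and $\Delta=c/n$ can be built in polynomial time.*

**Proof.** Pad the columns $b_i$ of $B$ to vectors $w_i$ of squared length $L$, and take $\pm w_1,\dots,\pm w_n$. A sum of $n$ of these vectors has the form $\sum x_iw_i$ with $x\in\{0,\pm1\}^n$, and every sign vector $x$ occurs. By convexity, the squared length is maximized at a sign vector. There it equals $\|Bx\|^2+P$, where $P=\sum_i(L-\|b_i\|^2)$. Take $\sigma=(Ln+P)/(Ln^2)$. ∎

The gap in Lemma 1 tends to zero. To locate the threshold $\sqrt N$, we need a *constant* gap with far fewer than $2^n$ vectors. We obtain it from a sparse random sample of the cube. The entropy estimate is in the spirit of the proof of Chang's inequality by Impagliazzo, Moore and Russell (2014). Here the gap comes from its fourth-order term.

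**Lemma 2.** *Fix a rational $\gamma\in(0,1/3]$. For large $n$, a randomized algorithm builds in time $R^{O(1)}$ a system with*
$$s=n^2,\qquad \exp(\gamma^2n/2)\le R\le\exp(\gamma^2n),\qquad \Delta=c^2\gamma^4/200,$$
*which encodes the formula with probability $1-o(1)$.*

**Proof.** For $|u|\le1$, put
$$I(u)=\tfrac12\big((1+u)\ln(1+u)+(1-u)\ln(1-u)\big)=J(u^2),\qquad J(v)=\sum_{i\ge1}\frac{v^i}{2i(2i-1)}.$$
If $u$ is a possible value of the mean of $l$ independent uniform signs, then (Cover and Thomas, 2006, Section 11.1)
$$\frac{\exp(-lI(u))}{l+1}\le\Pr[\text{mean}=u]\le\exp(-lI(u)).\tag{3}$$
The series shows that $J(v)-v^2/12$ is convex on $[0,1]$, and that $1/2\le J'(v)\le2/3$ on $[0,1/4]$.

*Construction.* Choose $\theta\in[\gamma,\gamma+2/n]$ with $(1+\theta)n/2$ an integer. Let $\pi$ be the probability that $n$ uniform signs have mean $\theta$. Put $R=\lceil2s/\pi\rceil$ and $\sigma=\theta^2$. By (3),
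$$\exp(nI(\theta))\le R/s\le3(n+1)\exp(nI(\theta)).$$
Since $\theta^2/2\le I(\theta)\le2\theta^2/3$, the stated bounds on $R$ hold for large $n$.

Draw $\xi_1,\dots,\xi_R\in\{\pm1\}^n$ independently and uniformly. Pad the vectors $B\xi_j$ to vectors $w_j$ of squared length $r^2=Ln$. For an $s$-element index set $S$, let $\mu$ be the mean of the $\xi_j$ with $j\in S$. The paddings are orthogonal, so
$$\frac{\|B\mu\|^2}{Ln}\le\frac1{r^2}\Big\|\frac1s\sum_{j\in S}w_j\Big\|^2\le\frac{\|B\mu\|^2}{Ln}+\frac1s.\tag{4}$$

*Satisfiable formula.* The sign vector $x$ from Statement 1 is an eigenvector of $B^{\mathsf T}B$ with eigenvalue $L$. The number of $j$ with $\langle\xi_j,x\rangle=\theta n$ is binomial with mean at least $2s$. By Chebyshev's inequality, it is at least $s$ with probability at least $1-2/s$. For $s$ such indices,
$$\|B\mu\|^2\ge L\langle\mu,x\rangle^2/n=L\theta^2n.$$
Hence $V\ge\sigma$.

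*Far formula.* By (3), a fixed $S$ has a prescribed mean $\mu$ with probability at most $\exp(-s\sum_iI(\mu_i))$. There are at most $(3R/s)^s$ sets $S$ and $(s+1)^n$ possible means. So, except with probability at most $(s+1)^n\exp(-s)=o(1)$, every $S$ satisfies
$$\sum_{i=1}^nI(\mu_i)\le\ln(3R/s)+1\le nI(\theta)+\tau,\qquad\tau=\ln(9(n+1))+1.\tag{5}$$

Assume this, and fix $S$. Choose $x\in\{\pm1\}^n$ with $x_i\mu_i=|\mu_i|$, and put $d=\|\mu-\theta x\|$. The convexity of $J(v)-v^2/12$ gives
$$I(\mu_i)\ge I(\theta)+J'(\theta^2)(\mu_i^2-\theta^2)+\tfrac1{12}(\mu_i^2-\theta^2)^2 .$$
Also $(\mu_i^2-\theta^2)^2\ge\theta^2(|\mu_i|-\theta)^2$. Summing over $i$, and using (5) and $1/2\le J'(\theta^2)\le1$, we get
$$\|\mu\|^2\le\theta^2n+2\tau-\theta^2d^2/12 .$$

If $d\ge c\theta\sqrt n/4$, it follows that
$$\frac{\|B\mu\|^2}{Ln}\le\frac{\|\mu\|^2}n\le\theta^2-\frac{c^2\theta^4}{192}+\frac{2\tau}n .$$
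Otherwise,
$$\|B\mu\|\le\theta\|Bx\|+\sqrt L\,d\le\big(\sqrt{1-c}+c/4\big)\theta\sqrt{Ln}\le(1-c/4)\theta\sqrt{Ln},$$
so $\|B\mu\|^2/(Ln)\le\theta^2-c\theta^2/4$. Together with (4), the two cases give $V\le\sigma-\Delta$ for large $n$. ∎

**Lemma 3.** *Given a system and integers $h\ge1$ and $N\ge7Rh$, put $k=sh$. One can construct an $N$-point instance of Problem 1 such that*
$$V\ge\sigma\ \Rightarrow\ k_*\le k,\qquad\quad V\le\sigma-\Delta\ \Rightarrow\ k_*\ge k+\frac{\Delta k^2}{2N}.$$

**Proof.** Take $h$ copies of each $2w_i$, and call them *heavy*. Add $2h$ copies of each $-w_i$ and $N-3Rh$ copies of the origin, and call these *light*. The centroid is $0$. Measure lengths in units of $2r$. Then heavy points have length $1$, light points have length at most $1/2$, and $F(\mathcal Y)=3Rh/2\ge3k$.

Put
$$\varphi(j)=\frac{j^2}{N-j},\qquad\Gamma=k+\sigma\varphi(k),\qquad\alpha=1-\frac{\Gamma}{F(\mathcal Y)}.$$
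Since $k\le N/14$, we have $\Gamma<2k$, so $\alpha\in(0,1)$. The set $\mathcal Y\setminus\mathcal K$ is admissible exactly when $G(\mathcal K)\ge\Gamma$.

If $V\ge\sigma$, delete the heavy copies of the best $s$ vectors. By (2), the remainder is admissible.

Let $V\le\sigma-\Delta$. Take any integer $0\le e<\Delta k^2/(2N)$ and put $j=k+e$. Then $j\le2k\le Rh\le N/7$. Let $\mathcal K$ maximize $G$ among $j$-element sets.

Suppose $\mathcal K$ contains a light point, and exchange it for an unused heavy one. The first term of (2) grows by at least $3/4$. The sum of the points moves by at most $3/2$ and has length at most $j$ before and after. So the second term drops by at most $3j/(N-j)\le1/2$. This contradicts maximality, so all points of $\mathcal K$ are heavy.

The centroid of $\mathcal K$ is thus a convex combination of the vectors $2w_i$ with weights at most $h/j\le1/s$. Every such weight vector is a convex combination of uniform distributions on $s$-element sets. Hence $\|\overline y(\mathcal K)\|^2\le V$. As $\varphi'\le1$ on $[0,N/7]$,
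$$G(\mathcal K)\le j+(\sigma-\Delta)\varphi(j)\le\Gamma+2e-\Delta\varphi(k)<\Gamma.$$
By the monotonicity of $F$, we conclude that $k_*>k+e$ for every such $e$. ∎

**Remark.** Coinciding points are not essential. In the original integer coordinates, let $a$ be the denominator of $A$, and put $\lambda=2aN$. Multiply each $y_i$ by $\lambda$ and append the $i$-th unit vector of $\mathbb R^N$. Then $F(\mathcal C)$ becomes $\lambda^2F(\mathcal C)+|\mathcal C|-1$. Since $F(\mathcal C)>A$ implies $F(\mathcal C)\ge A+1/(aN)$, the threshold $\lambda^2A+N$ defines the same admissible sets.

We say that an algorithm has *exponent* $p$ if it runs in time $O(\Lambda^p)$ on inputs of length $\Lambda$. It may be randomized, with success probability at least $2/3$.

**Theorem 1.** *Assume randomized Gap-ETH. There is $c_1>0$ such that the following hold for every $p\ge1$.*

*(a) Let $\delta\in(0,1/2]$. Let $\kappa(N)$ be an integer function, computable in time $O(N)$, with $N^\delta\le\kappa(N)\le N^{1-\delta}$ for large $N$. No algorithm of exponent $p$ has error at most*
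$$c_1\,\frac{\delta^2}{p^2}\cdot\frac{\kappa(N)^2}{N}$$
*on all instances with $k_*\le\kappa(N)$ and $N$ sufficiently large.*

*(b) No algorithm of exponent $p$ has error at most $c_1N/(p\log_2N)$ on all instances with $k_*\le N/2$ and $N$ sufficiently large.*

**Proof.** Let $c_2\le1/9$ be a small positive constant, to be chosen below.

For (a), apply Lemma 2 with $c_2\delta/(2p)\le\gamma^2\le c_2\delta/p$. Then apply Lemma 3 with
$$N=(7R)^{\lceil1/\delta\rceil},\qquad h=\lfloor\kappa(N)/s\rfloor.$$
Since $\kappa\ge N^\delta\ge7R\ge s$, we have $h\ge1$ and $\kappa/2\le k\le\kappa$. Also $7Rh\le N^\delta\kappa\le N$. The gap is
$$\frac{\Delta k^2}{2N}\ge\frac{c^2c_2^2}{6400}\cdot\frac{\delta^2}{p^2}\cdot\frac{\kappa^2}N .$$

For (b), apply Lemmas 1 and 3 with $h=2^{\lceil c_2n/p\rceil}$ and $N=14nh$. Then $k=N/14$, and the gap is
$$\frac{\Delta k^2}{2N}=\frac{cN}{392\,n}\ge\frac{c\,c_2}{392}\cdot\frac N{p\log_2N}.$$

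In both cases, the gap exceeds the stated error if $c_1$ is small enough in terms of $c$ and $c_2$. Run the supposed algorithm twice, within its time bound. Accept if it returns an admissible set with fewer than $k+\Delta k^2/(2N)$ deletions. A satisfiable formula is accepted with probability at least $8/9-o(1)$, and a far one with probability $o(1)$.

As $N$ is exponential in $n$ and $N\ge R$, the instance has length at most $N^3$ for large $n$. The total time is $N^{O(p)}=2^{O(c_2\nu)}$, where the implied constants do not depend on $p$, $\delta$ or $c_2$. For small $c_2$, this contradicts Gap-ETH. ∎

**Corollary 1.** *Assume randomized Gap-ETH.*

1. *No polynomial-time algorithm is exact on all instances with $k_*\le\sqrt N$.*
2. *If $\kappa$ is an integer function computable in time $O(N)$ and $\kappa(N)/\sqrt N\to\infty$, then no polynomial-time algorithm has bounded error on all instances with $k_*\le\kappa(N)$.*
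3. *Guaranteeing error at most $\lceil\varepsilon k_*^2/N\rceil$ requires exponent $\Omega(1/\sqrt\varepsilon)$.*
4. *A $(1+\varepsilon)$-approximation for Problem 2 also requires exponent $\Omega(1/\sqrt\varepsilon)$.*

**Proof.** For the first three claims, use Theorem 1(a) with $\delta=1/3$ and the functions $\lfloor\sqrt N\rfloor$, $\min(\kappa,\lfloor N^{2/3}\rfloor)$ and $\lfloor N^{2/3}\rfloor$, respectively.

For the last claim, given an algorithm of exponent $p$, take the vectors of Lemma 2 with $\gamma^2$ a small constant times $1/p$, and put $M=s$. By (1), the optimum is $sr^2(1-V)$. A ratio $1+\varepsilon<1+\Delta$ would separate the two cases and contradict Gap-ETH. Hence $\varepsilon\ge\Delta=\Omega(1/p^2)$. ∎

## 3. Approximation algorithms

### 3.1. An algorithm with error of optimal order

**Idea.** As in Ageev et al. (2017), we try a list of centers and keep as many nearest points as the threshold allows. Forming centers from small tuples is also standard (Inaba, Katoh and Imai, 1994; Shenmaier, 2012).

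To gain accuracy when there are few outliers, we apply the tuples to the *deleted* points. We enclose the desired subset in a ball, compute the sum of the input points in that ball exactly, and estimate only the part to be subtracted. This multiplies the error in the center by $O(k_*/N)$.

**Algorithm $\mathcal A_1$**

*Input:* $\mathcal Y$, $\alpha$ and $\varepsilon\in(0,1]$.

**Step 1.** Compute $A$ and $t=\lceil43/\varepsilon\rceil$. Let $\mathcal V$ be the set of means of all $t$-tuples from $\mathcal Y$, with repetitions allowed.

**Step 2.** Form a list of centers containing $\mathcal V$ and all points
$$x=\frac1{|\mathcal D|-z}\Big(\sum_{y\in\mathcal D}y-zv\Big).\tag{6}$$
Here $v\in\mathcal V$, the set $\mathcal D=\{y\in\mathcal Y:\|y-a\|\le\|b-a\|\}$ is defined by a pair $a,b\in\mathcal Y$, and $z\in\{0,\dots,|\mathcal D|-1\}$.

**Step 3.** For each center $x$, order $\mathcal Y$ by distance from $x$. Let $\mathcal C^x$ be the longest initial segment with $f(x,\mathcal C^x)\le A$.

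*Output:* a largest $\mathcal C^x$.

The analysis uses two facts. The first is the usual formula for the variance of a sample mean (Inaba et al., 1994).

**Statement 2.** *If $v$ is the mean of $t$ independent uniform points of $\mathcal Z$, then*
$$\mathbb E\|v-\overline y(\mathcal Z)\|^2=\frac{F(\mathcal Z)}{t|\mathcal Z|}.$$
*This is at most $\rho^2/t$ if $\mathcal Z$ lies in a ball of radius $\rho$.*

**Lemma 4.** *Let $1\le e<M_*$ be an integer and $m=M_*-e$. There are $\rho\ge0$ and an $m$-element set $\mathcal C'\subset\mathcal Y$, lying in a ball of radius $\rho$, such that $|\mathcal C^x|\ge m$ whenever*
$$m\,\|x-\overline y(\mathcal C')\|^2\le e\rho^2.\tag{7}$$

**Proof.** Obtain $\mathcal C'$ from $\mathcal C^*$ by removing the $e$ points farthest from $\overline y(\mathcal C^*)$. Let $\rho$ be the smallest of their distances to $\overline y(\mathcal C^*)$. Then $\mathcal C'$ lies within $\rho$ of this point, and
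$$F(\mathcal C')\le f(\overline y(\mathcal C^*),\mathcal C')\le A-e\rho^2.$$
By (1) and (7), $f(x,\mathcal C')\le A$. The same bound then holds for the $m$ points nearest to $x$. ∎

**Theorem 2.** *For $\varepsilon\in(0,1]$, Algorithm $\mathcal A_1$ finds an admissible set with error at most $\lceil\varepsilon M_*k_*^2/N^2\rceil$ in time $qN^{O(1/\varepsilon)}$.*

**Proof.** The output is nonempty because $\mathcal Y\subset\mathcal V$, and it is admissible by (1). Put $e=\lceil\varepsilon M_*k_*^2/N^2\rceil$. We may assume $e<M_*$. Take $\mathcal C'$, $m$ and $\rho$ from Lemma 4. It suffices to find a listed center satisfying (7).

*Case $k_*\ge N/4$.* Here $e\ge\varepsilon M_*/16\ge m/t$. By Statement 2, some $v\in\mathcal V$ has $\|v-\overline y(\mathcal C')\|^2\le\rho^2/t$. This $v$ satisfies (7).

*Case $k_*<N/4$.* Here $e\le k_*$, so $m\ge N-2k_*\ge N/2$. Choose any $a\in\mathcal C'$, and let $b$ be a point of $\mathcal C'$ farthest from $a$. The corresponding set $\mathcal D$ contains $\mathcal C'$ and lies within $2\rho$ of $a$. Put $\mathcal Z=\mathcal D\setminus\mathcal C'$ and $z=|\mathcal Z|\le2k_*$.

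If $z=0$, the center (6) equals $\overline y(\mathcal C')$. Otherwise, Statement 2 gives $v\in\mathcal V$ with $\|v-\overline y(\mathcal Z)\|^2\le4\rho^2/t$. For this $v$, the center (6) satisfies
$$x-\overline y(\mathcal C')=\frac zm\big(\overline y(\mathcal Z)-v\big).$$
Using $t\ge43/\varepsilon$ and $M_*\ge3N/4$, we obtain
$$m\|x-\overline y(\mathcal C')\|^2\le\frac{4z^2\rho^2}{mt}\le\frac{32k_*^2}{Nt}\rho^2\le\frac{3\varepsilon k_*^2}{4N}\rho^2\le e\rho^2 .$$

*Time complexity.* There are $O(N^{t+3})$ centers. Each is computed and processed in $O(tq+N(q+\log N))$ operations. ∎

**Corollary 2.** *For every fixed $\lambda\ge1$, the instances with $k_*\le\lambda\sqrt N$ can be solved with error at most $1$ in polynomial time. On arbitrary instances, minimizing the number of deleted points admits a PTAS.*

**Proof.** For the first claim, take $\varepsilon=1/\lambda^2$. For the second, try all deletion sets of size at most $2/\varepsilon$, in order of size. If none leaves an admissible set, then $k_*>2/\varepsilon$. Algorithm $\mathcal A_1$ with parameter $\varepsilon/2$ then has error at most $\varepsilon k_*/2+1\le\varepsilon k_*$. ∎

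Corollaries 1 and 2 together identify $\sqrt N$ as the threshold for bounded error, under randomized Gap-ETH.

The counterpart of Theorem 1(b) follows from Lemma 4 by the familiar method of sampling from a large cluster (Kumar, Sabharwal and Sen, 2010).

**Statement 3.** *If $k_*\le N/2$ and $\varepsilon\in(0,1]$, a randomized algorithm achieves error at most $e=\lceil\varepsilon N/\log_2N\rceil$ with probability at least $2/3$ in time $qN^{O(1/\varepsilon)}$.*

**Proof.** Instances with $N<32$ are solved by enumeration. Otherwise $e\le N/4$, so $m\ge N/4$ in Lemma 4.

Draw $t=\lceil2\log_2N/\varepsilon\rceil$ independent uniform points of $\mathcal Y$, and let $x$ be their mean. They all lie in $\mathcal C'$ with probability at least $4^{-t}$. Given this, Statement 2 and Markov's inequality show that
$$m\|x-\overline y(\mathcal C')\|^2\le2m\rho^2/t\le e\rho^2$$
with probability at least $1/2$. Repeat $4^{t+1}=N^{O(1/\varepsilon)}$ times and return the largest $\mathcal C^x$. ∎

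### 3.2. A greedy algorithm

**Idea.** Deleting the observation farthest from the current mean is a classical rule in outlier testing (Rosner, 1983). We show that it already has error of the right order. The proof transforms an optimal set into the greedy one by exchanges, and pays for these exchanges with a few additional deletions.

**Algorithm $\mathcal A_2$**

*Input:* $\mathcal Y$ and $\alpha$.

**Step 1.** Compute $A$. Put $\mathcal Y_0=\mathcal Y$ and $i=0$.

**Step 2.** While $F(\mathcal Y_i)>A$, choose $g_i\in\mathcal Y_i$ farthest from $\mu_i=\overline y(\mathcal Y_i)$, put $\mathcal Y_{i+1}=\mathcal Y_i\setminus\{g_i\}$, and increase $i$ by one.

*Output:* the last set $\mathcal Y_i$.

**Theorem 3.** *If $k_*\le N/28$, Algorithm $\mathcal A_2$ runs in time $O(qNk_*)$ and has error at most*
$$e=\left\lceil\frac{2k_*(k_*+1)}{N-24k_*}\right\rceil.$$
*In particular, its error is at most $1$ if $2k_*^2+26k_*\le N$.*

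**Proof.** Write $k=k_*$, $j=k+e$ and $u=j/(N-j)$. The assumption gives $e\le k$, so $j\le2k\le N/14$. Continue the deletions for $j$ steps regardless of the stopping rule. We show that $F(\mathcal Y_j)\le F(\mathcal C^*)$.

*Movement of the centroid.* Put $n_i=N-i$, $r_i=\max_{y\in\mathcal Y_i}\|y-\mu_i\|$ and $\rho=r_j$. Since $\|\mu_{i+1}-\mu_i\|=r_i/n_{i+1}$, the triangle inequality gives $n_{i+1}r_{i+1}\le n_ir_i$. Hence, for $i\le j$,
$$r_i\ge\frac\rho{1+u},\qquad\|\mu_j-\mu_i\|\le\sum_{l=i}^{j-1}\frac{n_ir_i}{n_ln_{l+1}}=r_i\Big(\frac{n_i}{n_j}-1\Big)\le ur_i.\tag{8}$$

*Comparison sets.* Define sets $\mathcal C_i\subset\mathcal Y_i$, starting from $\mathcal C_0=\mathcal C^*$:

- If $g_i\notin\mathcal C_i$, put $\mathcal C_{i+1}=\mathcal C_i$.
- If $g_i\in\mathcal C_i$ and there is $w\in\mathcal Y_j\setminus\mathcal C_i$, replace $g_i$ by $w$. Call this an *exchange*.
- Otherwise, delete $g_i$ from $\mathcal C_i$. Call this a *removal*.

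Since $|\mathcal C_j|\le N-j<M_*$, some removal occurs. From the first removal on, $\mathcal Y_j\subset\mathcal C_i$. Thus $\mathcal C_j=\mathcal Y_j$, there are exactly $e$ removals, and all exchanges precede them.

Let $o_i=\overline y(\mathcal C_i)$. The vectors $y-\mu_i$, $y\in\mathcal Y_i$, sum to zero. Therefore
$$\|o_i-\mu_i\|\le d_ir_i,\qquad\text{where } d_i=\frac{|\mathcal Y_i\setminus\mathcal C_i|}{|\mathcal C_i|}\le u.$$
At each step we use $F(\mathcal C_{i+1})\le f(o_i,\mathcal C_{i+1})$.

*Removals.* By (8), each removal lowers $F$ by at least
$$\|g_i-o_i\|^2\ge(1-u)^2r_i^2\ge(1-2j/N)^2\rho^2.$$

*Exchanges.* At an exchange, $|\mathcal C_i|=M_*$, so $i<k$ and $d_i=(k-i)/M_*$. Put $a=\|w-\mu_i\|\le r_i$. The increase of $F$ is at most
$$(a+d_ir_i)^2-(1-d_i)^2r_i^2=(a+r_i)\big(a-(1-2d_i)r_i\big)\le4d_ir_i^2.$$
It can be positive only if $a>(1-2u)r_i$. Since $w\in\mathcal Y_j$, (8) gives $a\le\rho+ur_i$. So a positive increase forces $r_i\le\rho/(1-3u)$. Summing over $i<k$, all exchanges together raise $F$ by at most
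$$\frac{2k(k+1)\rho^2}{M_*(1-3u)^2}.$$

*Balance.* Put $\beta=j/N$. Then $1-3u=(1-4\beta)/(1-\beta)$ and $M_*\ge(1-\beta)N$. Hence
$$M_*(1-3u)^2(1-2\beta)^2\ge N(1-4\beta)^2(1-2\beta)^2\ge N-12j\ge N-24k.$$
By the choice of $e$, the removals compensate for the exchanges. Thus $F(\mathcal Y_j)\le F(\mathcal C^*)\le A$.

*Time complexity.* There are at most $2k$ iterations, each taking $O(qN)$ operations. ∎

### 3.3. Example: the constant 2 is sharp, even on a line

Fix $\eta\in(0,1)$. Let $k/N\to0$ and $k^2/N\to\infty$, and put $j=k+\lfloor(2-2\eta)k^2/N\rfloor$. Take $k$ points at $1$ and the points $-x_0,\dots,-x_{j-1}$, where
$$x_i=1+\frac{1-(2-\eta)i}N.$$
Place the remaining points at the common position that makes the centroid $0$. This position is $o(1)$.

By (2), deleting the $k$ points at $1$ lowers $F$ by $k+k^2/(N-k)$. Choose $\alpha$ so that exactly this decrease is required. Then $k_*\le k$.

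Suppose Algorithm $\mathcal A_2$ has deleted $-x_0,\dots,-x_{i-1}$, where $i<j$. Then $\mu_i=(1+o(1))\,i/N$, uniformly in $i$. Hence $x_i+\mu_i>1-\mu_i$ for large $N$, and the next point deleted is $-x_i$. This deletion lowers $F$ by
$$\frac{N-i}{N-i-1}(x_i+\mu_i)^2=1-2(1-\eta)\frac iN+o\Big(\frac kN\Big).$$

After $j$ steps, the total decrease is $k+(1-\eta+o(1))k^2/N$, which is insufficient. So the error is at least $(2-2\eta)k^2/N\ge(2-2\eta)k_*^2/N$.

## Conclusion, open problems

Problem 1 can be solved in polynomial time with at most $\lceil\varepsilon k_*^2/N\rceil$ superfluous deletions for every fixed $\varepsilon>0$. Under randomized Gap-ETH, $\varepsilon$ cannot be replaced by a function of $N$ tending to zero, and $\sqrt N$ is the threshold for solving the problem to within one point.

Three questions remain open.

1. Under this hypothesis, the best exponent for error $\lceil\varepsilon k_*^2/N\rceil$ lies between $\Omega(1/\sqrt\varepsilon)$ and $O(1/\varepsilon)$. What is its order?
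2. What is the best polynomial-time error when $k_*\le\kappa(N)$, with $\kappa(N)=N^{1-o(1)}$ and $\kappa(N)=o(N)$?
3. Does the threshold $\sqrt N$ follow from the ordinary Exponential Time Hypothesis?
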